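# The Limits of Finite Query Abstractions in Ontology-Based Data Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query abstraction translates a query over data sources into a query over an ontology. Leclère, Mugnier and Pérution-Kihli showed that the class UCQ$^{\neq,\mathbf C}$, which adds restricted inequalities and a test for constants to UCQs, captures the minimally complete and perfect abstractions of its own queries. They asked whether the existence of a *maximally sound* abstraction in this class is decidable, and noted that no algorithm is known to find one whenever it exists. We settle both questions. For linear (possibly empty) ontologies, existence is $\Sigma^0_2$-complete and there is no such algorithm, even for a fixed two-atom query. If the abstraction must be free of inequalities, existence is $\Sigma^0_1$-complete and the algorithm does exist, for all FO-rewritable ontologies. We also characterize the generic source queries to which their theorem on minimal completeness extends. Finally, we show that the existence of a perfect abstraction of a UCQ$^{\neq,\mathbf C}$ is coNExpTime-complete for linear or empty ontologies, when the frontier of mapping rules is unbounded.

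## 1 Introduction

An ontology-based data access (OBDA) specification connects source databases to an ontology by a mapping. Queries usually travel from the ontology down to the sources. *Query abstraction* goes the other way: given a source query, it looks for an ontological query with the same answers (Lutz, Marti and Sabellek 2018; Cima, Lenzerini and Poggi 2019). Mappings lose information, so such a *perfect* abstraction may not exist. One then looks for the best approximation from above (*minimally complete*) or from below (*maximally sound*).

**Example 1.** Let $q=\exists z.\,s(z)$, and let the mapping have the rules $e(x,y)\land s(z)\to v(x,y)$ and $e(x,x)\to v(x,x)$. An atom $v(a,b)$ with $a\ne b$ reveals that $q$ holds, whereas $v(a,a)$ does not. The maximally sound abstraction of $q$ is $\exists x,y.\,v(x,y)\land x\neq y$, although no inequality occurs in the input.

Leclère, Mugnier and Pérution-Kihli (2025), hereafter LMP, study the class UCQ$^{\neq,\mathbf C}$ of unions of conjunctive queries with restricted inequalities and a predicate $\mathbf C$ for constants. Their main theorem is that every query of this class that has a complete abstraction has a minimally complete one in the class. They deduce that the existence of a perfect abstraction, without ontology, lies between $\Pi^P_2$ and coNExpTime.

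They also describe the maximally sound abstraction as a possibly infinite rewriting through a disjunctive mapping. It was known that no finite UCQ need suffice (Cima, Lenzerini and Poggi 2019). LMP leave open whether one can decide if a finite abstraction exists, and whether one can compute it when it does. Our contributions are as follows.

**(1) Scope and complexity of minimally complete and perfect abstractions.** In Section 4, we show that LMP's theorem holds for a generic source query exactly when its answers have witnesses of bounded size. This covers all $\exists^*\forall^*$ queries. We then close their complexity gap: for UCQ$^{\neq,\mathbf C}$ source queries and linear or empty ontologies, the existence of a perfect abstraction is coNExpTime-complete.

**(2) Maximally sound abstractions in UCQ$^{\neq,\mathbf C}$.** In Section 5, we answer both open questions negatively and locate the problems in the arithmetical hierarchy (Table 1). The lower bounds hold for the fixed query $\exists u.\,s_0(u)\land s_1(u)$, no ontology, and GAV mappings over unary and binary predicates. In contrast, a finite abstraction always exists if mapping rules have at most one frontier variable.

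**(3) Maximally sound abstractions in UCQ.** In Section 6, we show that maximal soundness of a candidate without inequalities is decidable, for all GLAV mappings and FO-rewritable ontologies. This gives an algorithm that finds a maximally sound UCQ whenever there is one. The proof uses structural Ramsey theory. Existence remains undecidable.

| Maximally sound abstraction | in UCQ | in UCQ$^{\neq,\mathbf C}$ |
|---|---|---|
| Verification | 2NExpTime-complete | $\Pi^0_1$-complete |
| Existence | $\Sigma^0_1$-complete | $\Sigma^0_2$-complete |
| Computable whenever it exists | yes | no |

*Table 1: Results for UCQ$^{\neq,\mathbf C}$ source queries, GLAV mappings and linear ontologies. All lower bounds hold for Boolean CQs, GAV mappings over unary and binary predicates, and no ontology.*

The lower bounds come from one simulation theorem, proved in Section 3.

## 2 Preliminaries

We use the framework of LMP.

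**Queries.** An *instance* is a set of atoms over constants and variables (nulls). A *database* is a finite ground instance. Homomorphisms fix constants. A *query* maps each instance to a set of tuples of its constants. Source queries are evaluated on databases only. We write $Q\sqsubseteq Q'$ for containment.

Conjunctive queries (CQs) may contain constants and equalities. We eliminate the equalities, so an answer tuple may contain constants and repeated variables. Its terms occur in the atoms of the query. A UCQ is a finite union of CQs. A UCQ$^{\neq,\mathbf C}$ may also contain atoms $\mathbf C(t)$, meaning that $t$ is a constant, and atoms $t\ne t'$. All variables must occur in ordinary atoms, and those in inequalities must be answer variables or be marked by $\mathbf C$.

A source query is *generic* if it commutes with all permutations of the constants that fix some finite set pointwise. It is *bounded* if there is an $n$ such that every answer on a database $D$ is an answer on some $D_0\subseteq D$ with at most $n$ atoms. Every UCQ$^{\neq,\mathbf C}$ is generic, bounded and monotone under inclusion.

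**OBDA.** An existential *rule* has the form $\mathrm{body}(\vec x)\to\mathrm{head}(\vec x)$, where both sides are CQs and the constants of the head occur in the body. The tuple $\vec x$ is its *frontier*. A rule is *linear* if its body is one atom.

A *specification* $\Sigma=(S,O,\mathcal M,\mathcal R)$ consists of disjoint schemas $S$ and $O$, a finite set $\mathcal M$ of rules from $S$ to $O$ (a GLAV *mapping*), and a finite set $\mathcal R$ of rules on $O$ (the *ontology*). The mapping is GAV if its heads have no existential variables.

For an $S$-database $D$, let $\mathrm{Mod}(D)$ be the set of $O$-instances $I$ with $D\cup I\models\mathcal M$ and $I\models\mathcal R$. An ontological query $Q_O$ *returns* on $D$ its certain answers
$$Q_O^\Sigma(D)=\bigcap_{I\in \mathrm{Mod}(D)}Q_O(I).$$

**Query abstraction.** $Q_O$ is a *sound*, *complete* or *perfect* abstraction of a source query $Q$ if $Q_O^\Sigma\sqsubseteq Q$, $Q\sqsubseteq Q_O^\Sigma$ or $Q_O^\Sigma=Q$, respectively. It is *maximally sound* if it is sound and returns every answer that any sound abstraction returns. *Minimal completeness* is dual.

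**Reasoning tools.** Let $\mathcal M(D)$ be the $O$-instance obtained by chasing $D$ with $\mathcal M$, and let $\Sigma(D)$ be its chase with $\mathcal R$. These two instances have the same constants. The instance $\Sigma(D)$ belongs to $\mathrm{Mod}(D)$ and maps to all its members. Hence $Q_O^\Sigma(D)=Q_O(\Sigma(D))$ for $Q_O$ in UCQ$^{\neq,\mathbf C}$.

If $\mathcal R$ is FO-rewritable (*fus*), query rewriting (König et al. 2015) computes from a UCQ $Q_O$ a source UCQ $\Sigma^-(Q_O)$ equivalent to $Q^\Sigma_O$. This extends to UCQ$^{\neq,\mathbf C}$: treat the $\mathbf C$-variables as answer variables while rewriting, then restore the inequalities. No new inequality appears.

Linear rule sets are fus, and a rewriting step with a linear rule never increases the number of atoms. So for linear $\mathcal R$, the disjuncts of $\Sigma^-(Q_O)$ have polynomial size and can be listed in exponential time.

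## 3 From Disjunctive Mappings to Abstractions

We first describe maximally sound abstractions at the source level. Lemmas 2 and 3 restate, in the form that we need, ideas from LMP and from the theory of maximum recoveries (Arenas, Pérez and Riveros 2009).

Write $D\preceq D'$ if $\mathrm{Mod}(D')\subseteq\mathrm{Mod}(D)$. This preorder contains inclusion, and every $Q_O^\Sigma$ is monotone for it. A *request* of $D$ is a pair $(m,\vec b)$ with $m\in\mathcal M$ and $\vec b$ an answer to $\mathrm{body}(m)$ on $D$.

Let $\vec a$ be a tuple of constants of $\mathcal M(D)$, and let $K$ be a finite set of constants containing those of $\mathcal M$. Let $p_{D,\vec a}$ be the CQ with atoms $\mathcal M(D)$ and answer tuple $\vec a$. Obtain $\hat p_{D,\vec a}$ from it by turning the constants outside $K$ into variables, marked by $\mathbf C$ and declared distinct from each other and from the elements of $K$.

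**Lemma 2.**

1. $D\preceq D'$ iff $\mathcal M(D)$ maps to $\Sigma(D')$, iff $\vec b$ is an answer to $\mathrm{head}(m)$ on $\Sigma(D')$ for every request $(m,\vec b)$ of $D$.
2. On $D'$, the query $p_{D,\vec a}$ returns just $\vec a$ if $D\preceq D'$, and nothing otherwise.
3. On $D'$, the query $\hat p_{D,\vec a}$ returns $\vec b$ iff some permutation $\sigma$ fixing $K$ satisfies $\sigma(\vec a)=\vec b$ and $\sigma(D)\preceq D'$.

*Proof.* If $D\preceq D'$, then $\Sigma(D')\in\mathrm{Mod}(D)$, which is the condition on requests. This condition gives a homomorphism from $\mathcal M(D)$ to $\Sigma(D')$, because distinct rule applications create distinct nulls. Such a homomorphism shows that every member of $\mathrm{Mod}(D')$ is in $\mathrm{Mod}(D)$. This proves Point 1, and Point 2 follows.

A match of $\hat p_{D,\vec a}$ sends the new variables injectively to constants outside $K$. So it amounts to a permutation $\sigma$ fixing $K$ and a homomorphism from $\sigma(\mathcal M(D))=\mathcal M(\sigma(D))$ to $\Sigma(D')$. ∎

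For a source query $Q$, define
$$Q^\downarrow(D)=\{\vec a\text{ over the constants of }\mathcal M(D)\mid \vec a\in Q(D')\text{ for all }D'\succeq D\}.$$
Then $Q^\downarrow\sqsubseteq Q$, and $Q^\downarrow$ is monotone for $\preceq$.

**Lemma 3.** Let $Q$ be generic.

1. $Q_O$ is a maximally sound abstraction of $Q$ iff $Q_O^\Sigma=Q^\downarrow$.
2. If $Q^\downarrow$ is bounded, then $Q$ has a maximally sound abstraction in UCQ$^{\neq,\mathbf C}$. The converse holds if $\mathcal R$ is fus.

*Proof.* (1) If $Q_O$ is sound, monotonicity gives $Q_O^\Sigma\sqsubseteq Q^\downarrow$. On the other hand, every $\vec a\in Q^\downarrow(D)$ is returned on $D$ by the sound CQ $p_{D,\vec a}$.

(2) Let $K$ contain the constants of $\Sigma$ and witness the genericity of $Q$. Then $Q^\downarrow$ commutes with the permutations fixing $K$. By Lemma 2, $\hat p_{D,\vec a}$ is sound whenever $\vec a\in Q^\downarrow(D)$. If $Q^\downarrow$ is bounded by $n$, take the union of these queries for $|D|\le n$. It is finite up to renaming, and it returns all of $Q^\downarrow$. Conversely, $\Sigma^-(Q_O)$ is bounded. ∎

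The proof of Point 1 uses only CQs as competitors. Hence maximality among UCQs (with constants), among UCQ$^{\neq,\mathbf C}$s, and among all queries are the same notion.

**Plans.** Let $\mathcal R$ be fus and $Q$ be in UCQ$^{\neq,\mathbf C}$. A *plan* for a set of requests chooses, for each request $(m,\vec b)$, a disjunct of $\Sigma^-(\mathrm{head}(m))$ and a ground substitution sending its answer tuple to $\vec b$. The plan *avoids* $\vec a$ if $\vec a$ is not an answer to $Q$ on the union of the instantiated disjuncts.

By Lemma 2, $D\preceq D'$ iff $D'$ contains this union for some plan for the requests of $D$. Since $Q$ is monotone, for $\vec a$ over the constants of $\mathcal M(D)$ we get
$$\vec a\notin Q^\downarrow(D)\iff\text{the requests of $D$ have a plan that avoids }\vec a.\tag{P}$$
There are finitely many such plans up to renaming, so $Q^\downarrow(D)$ is computable.

**The simulation.** LMP obtain maximally sound abstractions by rewriting through one particular disjunctive mapping. We show that, conversely, the certain answers through any constant-free disjunctive mapping arise from a maximally sound abstraction.

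**Definition 4.** Let $\mathcal E$ and $\mathcal H$ be disjoint schemas. A *disjunctive mapping* $\Gamma$ is a finite set of constant-free rules
$$\rho:\quad\beta(\vec x)\to\gamma_1\lor\dots\lor\gamma_r\qquad(r\ge0).$$
Here $\beta$ is a CQ on $\mathcal E$. Each $\gamma_j$ is either a CQ on $\mathcal H$ with free variables in $\vec x$, or an equality between two variables of $\vec x$. The empty head is written $\bot$.

Let $q$ be a constant-free Boolean CQ on $\mathcal H$. For an $\mathcal E$-database $A$, $\mathrm{cert}_{\Gamma,q}(A)$ holds if every $\mathcal H$-database $B$ with $A\cup B\models\Gamma$ satisfies $q$.

Define a GAV mapping $\mathcal M_{\Gamma,q}$ with source schema $\mathcal E\cup\mathcal H$. For each $\rho\in\Gamma$ it has a fresh ontological predicate $v_\rho$ and the rules
$$\beta(\vec x)\land q\to v_\rho(\vec x),\qquad\qquad\beta(\vec x)\land\gamma_j\to v_\rho(\vec x)\quad(1\le j\le r).$$
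Quantified variables are renamed apart, and an equality $\gamma_j$ is eliminated by identifying its variables. Example 1 comes from $\Gamma=\{e(x,y)\to x=y\}$.

Let $V(A)$ be the set of atoms $v_\rho(\vec a)$ such that $\vec a$ is an answer to the body of $\rho$ on $A$. Let $B_q$ be a ground copy of $q$.

**Theorem 5 (Simulation).** Let $\mathcal M=\mathcal M_{\Gamma,q}$ and $\mathcal R=\emptyset$.

1. $q^\downarrow(D)$ holds iff $D\models q$ and $\mathrm{cert}_{\Gamma,q}(D|_{\mathcal E})$ holds. Hence $q^\downarrow$ is bounded iff $\mathrm{cert}_{\Gamma,q}$ is.
2. Suppose that $\Gamma$ has no equalities. If $\mathrm{cert}_{\Gamma,q}(A)$ holds, then $V(A)$, read as a constant-free Boolean CQ, is a sound abstraction of $q$. If $\mathrm{cert}_{\Gamma,q}$ is bounded, a finite union of these CQs is maximally sound.

*Proof.* (1) Here $D\preceq D'$ means $\mathcal M(D)\subseteq\mathcal M(D')$. Let $A=D|_{\mathcal E}$. We always have $\mathcal M(D)\subseteq V(A)$, with equality if $D\models q$ or $D\models\Gamma$.

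Suppose that $q^\downarrow(D)$ holds. Then $D\models q$. If $A\cup B\models\Gamma$, then $\mathcal M(D)\subseteq V(A)=\mathcal M(A\cup B)$, so $B\models q$.

Conversely, suppose that $D\models q$ and $\mathrm{cert}_{\Gamma,q}(A)$ holds. Assume $D\preceq D'$ and $D'\not\models q$. Each atom $v_\rho(\vec a)$ of $V(A)=\mathcal M(D)$ is then produced from $D'$ by a rule of the second kind. So some $\gamma_j$ holds at $\vec a$ in $D'$. Thus $A\cup D'|_{\mathcal H}\models\Gamma$, and $D'\models q$, a contradiction.

A bound $n$ for $\mathrm{cert}_{\Gamma,q}$ gives the bound $n+|q|$ for $q^\downarrow$. A bound for $q^\downarrow$, applied to the databases $A\cup B_q$, is a bound for $\mathrm{cert}_{\Gamma,q}$.

(2) Let $h$ match the CQ $V(A)$ in $\mathcal M(D)$, and assume $D\not\models q$. For each $v_\rho(\vec a)\in V(A)$, choose a $\gamma_j$ that holds at $h(\vec a)$ in $D$. Let $B$ be the union of the chosen $\gamma_j(\vec a)$, with fresh constants for their quantified variables. Then $A\cup B\models\Gamma$, so $B\models q$. But $h$ extends to a map that sends the atoms of $B$ into $D$, so $D\models q$, a contradiction.

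Finally, let $n$ bound $\mathrm{cert}_{\Gamma,q}$. If $q^\downarrow(D)$ holds, then $\mathrm{cert}_{\Gamma,q}(A)$ holds for some $A\subseteq D|_{\mathcal E}$ with $|A|\le n$, and $V(A)\subseteq\mathcal M(D)$. There are finitely many such $A$ up to renaming. ∎

## 4 Minimally Complete and Perfect Abstractions

We first determine the source queries for which LMP's main theorem holds. The construction in the forward direction extends theirs.

**Theorem 6 (Minimal completeness).** For a generic source query $Q$, the following are equivalent.

1. $Q$ is bounded.
2. For every mapping $\mathcal M$ through which $Q$ has a complete abstraction, there is a UCQ$^{\neq,\mathbf C}$ that is a minimally complete abstraction of $Q$ for every specification with mapping $\mathcal M$.

*Proof.* Let $n$ bound $Q$, and let $K$ contain the constants of $\mathcal M$ and witness genericity. Since a complete abstraction exists, every $\vec a\in Q(D)$ consists of constants of $\mathcal M(D)$. Let $Q_O$ be the finite union of the $\hat p_{D,\vec a}$ with $|D|\le n$ and $\vec a\in Q(D)$. It is complete by boundedness.

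Suppose that $Q_O$ returns $\vec b$ on $D'$. By Lemma 2 and genericity, $\vec b\in Q(D'')$ for some $D''\preceq D'$. Every complete abstraction returns $\vec b$ on $D''$, hence on $D'$. So $Q_O$ is minimally complete.

Conversely, let $\mathcal M$ copy each source relation, and let $\mathcal R=\emptyset$. Consider the ontological query that collects the answers to $Q$ on all databases whose copy is contained in its input. It is complete, and on $D$ it returns $\bigcup_{D_0\subseteq D}Q(D_0)$. So a minimally complete $Q_O$ in UCQ$^{\neq,\mathbf C}$ returns no more than this. If $\vec a\in Q(D)$, then $Q_O$ returns $\vec a$ on a subset $D_1\subseteq D$ of bounded size. Hence $\vec a\in Q(D_0)$ for some $D_0\subseteq D_1$. ∎

Every first-order query with prefix $\exists^*\forall^*$ is bounded under the active-domain semantics. To see this, choose one atom for each answer constant and each existential witness. Then keep the atoms of $D$ over the constants of the chosen atoms and of the formula. So Theorem 6 applies, for example, to UCQs with negated atoms.

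**Theorem 7 (Complexity of expressibility).** For linear ontologies, deciding whether a UCQ$^{\neq,\mathbf C}$ has a perfect abstraction is coNExpTime-complete. Hardness holds for Boolean CQs, GAV mappings and no ontology, also if the abstraction must be a CQ.

*Proof.* By Lemma 3, $Q$ has a perfect abstraction iff $Q=Q^\downarrow$. Since $Q^\downarrow$ is monotone, this fails iff there are an instantiation $D$ of a disjunct of $Q$ and a tuple $\vec a\in Q(D)\setminus Q^\downarrow(D)$. Guess $D$ and $\vec a$. Either some constant of $\vec a$ is missing from $\mathcal M(D)$, or by (P) there is a plan that avoids $\vec a$. A plan has exponential size and can be checked in exponential time.

For hardness we use Oracle-3-SAT, which is NExpTime-complete (Babai, Fortnow and Lund 1991). The input is a Boolean formula $\varphi(\vec z,\vec b_1,\vec b_2,\vec b_3,t_1,t_2,t_3)$ with $|\vec b_i|=n$. The question is whether some $f:\{0,1\}^n\to\{0,1\}$ makes $\varphi$ true for all $\vec z,\vec b_1,\vec b_2,\vec b_3$ when $t_i=f(\vec b_i)$.

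Let $A_0$ consist of $\mathit{zero}(0)$, $\mathit{one}(1)$ and the truth table of a ternary predicate $\mathit{nand}$. For $\vec t\in\{0,1\}^3$, use one variable per gate to build a CQ $\beta_{\vec t}$. On $A_0$, its answers are the triples $(\vec b_1,\vec b_2,\vec b_3)$ such that $\varphi(\vec z,\vec b_1,\vec b_2,\vec b_3,\vec t)$ is false for some $\vec z$. Let $\Gamma$ consist of the eight rules
$$\beta_{\vec t}(\vec b_1,\vec b_2,\vec b_3)\to s_{1-t_1}(\vec b_1)\lor s_{1-t_2}(\vec b_2)\lor s_{1-t_3}(\vec b_3),$$
and let $q=\exists\vec x.\,s_0(\vec x)\land s_1(\vec x)$.

A solution $f$ gives the database $B=\{s_{f(\vec b)}(\vec b)\mid \vec b\in\{0,1\}^n\}$, with $A_0\cup B\models\Gamma$ and $B\not\models q$. Conversely, any $B$ with these two properties gives a solution, by setting $f(\vec b)=1$ iff $s_1(\vec b)\in B$. So $\mathrm{cert}_{\Gamma,q}(A_0)$ holds iff there is no solution.

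Let $\alpha(x)$ be $A_0$ read as a CQ, with $x$ in place of $1$. Take $Q=q\land\exists x.\,\alpha(x)$ and $\mathcal M=\mathcal M_{\Gamma,q}\cup\{\alpha(x)\to v(x)\}$.

If there is a solution, take $B$ as above. Then $A_0\cup B_q\preceq A_0\cup B$, and only the first database satisfies $Q$. So there is no perfect abstraction.

If there is no solution, the CQ $V(A_0)\land\exists x.\,v(x)$ is sound by Theorem 5. It is also complete. Indeed, if $D\models Q$, then the match of $\alpha$ in $D$ gives a match of $V(A_0)$ in $V(D|_{\mathcal E})\subseteq\mathcal M(D)$. ∎

## 5 Maximally Sound Abstractions in UCQ$^{\neq,\mathbf C}$

We now answer the two questions of LMP.

**Theorem 8 (Abstractions with inequalities).** Consider UCQ$^{\neq,\mathbf C}$ source queries, GLAV mappings and linear ontologies.

1. Verifying that a given UCQ$^{\neq,\mathbf C}$ is a maximally sound abstraction is $\Pi^0_1$-complete.
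2. The existence of a maximally sound abstraction in UCQ$^{\neq,\mathbf C}$ is $\Sigma^0_2$-complete.
3. No algorithm outputs such an abstraction on every input that has one, whatever it does on the other inputs.

The lower bounds hold for $q=\exists u.\,s_0(u)\land s_1(u)$, no ontology, and constant-free GAV mappings over unary and binary predicates.

We use deterministic two-counter machines that start in a state $p_0$ with both counters at zero and run forever. Each state has one instruction. It either increments a counter, or tests a counter and decrements it if it is positive. The next state depends on the outcome of the test.

A machine $T$ has a distinguished state $p_*$. Let $X_T$ be the set of times at which $T$ is in $p_*$. These machines simulate Turing machines (Minsky 1967), which gives two standard facts (see Soare 1987).

- Emptiness of $X_T$ is $\Pi^0_1$-hard, even for machines with $|X_T|\le1$: enter $p_*$ once, when a simulated machine halts.
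- Finiteness of $X_T$ is $\Sigma^0_2$-hard: enter $p_*$ once for each element of a recursively enumerable set.

The schema $\mathcal E$ has binary predicates $\mathit{next},c_1,c_2$ and unary predicates $\mathit{zero}$, $\mathit{last}$ and $\mathit{st}_p$ for each state $p$. Elements stand both for times and for counter values. Put
$$\mathit{init}(x)=\mathit{zero}(x)\land \mathit{st}_{p_0}(x)\land c_1(x,x)\land c_2(x,x),\qquad \mathit{fin}(x)=\mathit{st}_{p_*}(x)\land \mathit{last}(x).$$
For each transition from $p$ to $p'$ that acts on counter $i$, with $j=3-i$, define a CQ $\mathit{step}(x,y)$ by
$$\exists u,u',w.\ \mathit{next}(x,y)\land \mathit{st}_p(x)\land \mathit{st}_{p'}(y)\land c_j(x,w)\land c_j(y,w)\land c_i(x,u)\land c_i(y,u')\land\theta.$$
Here $\theta$ is $\mathit{next}(u,u')$ for an increment, $\mathit{next}(u',u)$ for a decrement, and $\mathit{zero}(u)\land \mathit{zero}(u')$ for a successful zero test.

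The disjunctive mapping $\Gamma_T$ has the *propagation rules*
$$\mathit{init}(x)\to s_1(x),\qquad \mathit{step}(x,y)\to s_0(x)\lor s_1(y),\qquad \mathit{fin}(x)\to s_0(x),$$
with one middle rule per transition. It also has the *integrity rules*
$$\begin{aligned}
&r(z,x)\land r(z,y)\to x=y\quad(r\in\{\mathit{next},c_1,c_2\}),&&\mathit{next}(x,z)\land \mathit{next}(y,z)\to x=y,\\
&\mathit{zero}(x)\land \mathit{zero}(y)\to x=y,&&\mathit{next}(z,x)\land \mathit{zero}(x)\to\bot,\\
&\mathit{st}_p(x)\land \mathit{st}_{p'}(x)\to\bot\quad(p\ne p').
\end{aligned}$$
The variable $z$ is not in the frontier, so all frontiers have size one or two.

An $\mathcal E$-database is *regular* if it satisfies the integrity rules. A *trace of length $t$* is a sequence $a_0,\dots,a_t$ such that $\mathit{init}(a_0)$ holds, some $\mathit{step}(a_i,a_{i+1})$ holds for each $i<t$, and $\mathit{fin}(a_t)$ holds.

**Lemma 9.**

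1. $\mathrm{cert}_{\Gamma_T,q}(A)$ holds iff $A$ is not regular or has a trace.
2. In a regular database, the length of every trace belongs to $X_T$.
3. For each $t\in X_T$ there is a regular database $A_t$ that has a trace, and whose subsets with fewer than $t$ atoms have none.

*Proof.* (1) If $A$ is not regular, no $B$ satisfies $A\cup B\models\Gamma_T$. Suppose that $A$ has a trace, that $A\cup B\models\Gamma_T$, and that $B\not\models q$. Then $s_1$ propagates along the trace and meets $s_0$ at its end, a contradiction. If $A$ is regular and has no trace, put $s_1$ on the constants reachable by steps from an $\mathit{init}$ element, and $s_0$ on the others. This satisfies $\Gamma_T$ and falsifies $q$.

(2) The elements of a trace are distinct, because $\mathit{next}$ is injective and $a_0$ has no predecessor. Let $(p,n_1,n_2)$ be the configuration of $T$ at time $i$, so that $n_1,n_2\le i$. We show by induction that $\mathit{st}_p(a_i)$, $c_1(a_i,a_{n_1})$ and $c_2(a_i,a_{n_2})$ hold. For $i=0$, this is $\mathit{init}$.

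Consider the step from $a_i$ to $a_{i+1}$. It belongs to the instruction of $p$, since states exclude each other. As $c_1$ and $c_2$ are functional, $w$ represents the unchanged counter, and $u=a_n$, where $n$ is the value of the other counter. There are three cases.

- For an increment, $u'=a_{n+1}$, since $\mathit{next}$ is functional.
- For a decrement, $u$ has a predecessor, so $n>0$. Then $u'=a_{n-1}$, since $\mathit{next}$ is injective.
- For a successful zero test, $u=u'=a_0$, so $n=0$.

In each case, the step is the one that $T$ takes. Finally, $\mathit{fin}(a_t)$ shows that the state at time $t$ is $p_*$.

(3) Use the constants $0,\dots,t$ and the atoms $\mathit{zero}(0)$, $\mathit{last}(t)$ and $\mathit{next}(i,i+1)$ for $i<t$. Add the state and counter atoms of the configuration at each time $i\le t$. This database is regular and has a trace. Every trace goes from $0$ to $t$, so it uses all $t$ of the $\mathit{next}$-atoms. ∎

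*Proof of Theorem 8.* By (P), the equality $Q_O^\Sigma(D)=Q^\downarrow(D)$ is decidable for each $D$. With Lemma 3, this gives the upper bounds, which in fact need only that $\mathcal R$ is fus. For the lower bounds, take $\mathcal M=\mathcal M_{\Gamma_T,q}$.

(1) Let $Q_O$ be the union of the following queries: $\exists x,y.\,v_\rho(x,y)\land\mathbf C(x)\land\mathbf C(y)\land x\ne y$ for each integrity rule $\rho$ with an equality, and $\exists x.\,v_\rho(x)$ for each other integrity rule. It holds on $\mathcal M(D)$ iff $D\models q$ and $D|_{\mathcal E}$ is not regular. By Theorem 5 and Lemma 9, it is maximally sound iff $X_T=\emptyset$.

(2) A violation of an integrity rule involves at most two atoms, and subsets of regular databases are regular. So by Lemma 9, $\mathrm{cert}_{\Gamma_T,q}$ is bounded iff $X_T$ is finite. By Theorem 5 and Lemma 3, this holds iff $q$ has a maximally sound abstraction in UCQ$^{\neq,\mathbf C}$.

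(3) If $|X_T|\le1$, such an abstraction exists by (2). Suppose that we are given one, whose disjuncts have at most $n$ atoms. Let $b$ bound the size of the bodies in $\mathcal M$. Then $q^\downarrow$ is bounded by $nb$. Applying this to $A_t\cup B_q$ shows that $t\le nb$ for every $t\in X_T$. So running $T$ for $nb$ steps decides whether $X_T=\emptyset$, which is impossible. ∎

The last argument also shows that there is no computable bound on the size of the smallest maximally sound abstraction.

The query in Theorem 8 cannot be shortened: LMP show that, without ontology, atomic queries always have a maximally sound abstraction in UCQ$^{\neq,\mathbf C}$. Nor can the size of the frontier be reduced.

**Proposition 10.** Suppose that every rule of $\mathcal M$ has at most one frontier variable. Then, for any ontology, every generic source query has a maximally sound abstraction in UCQ$^{\neq,\mathbf C}$.

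*Proof.* Choose $K$ as in the proof of Lemma 3. The *profile* of a constant $c$ in $D$ is the set of $m$ such that $(m,c)$ is a request of $D$. To each pair $(D,\vec a)$ with $\vec a\in Q^\downarrow(D)$, attach a label and a vector.

The label records the equalities among $\vec a$ and $K$, the profiles of these constants, and the requests with an empty tuple. There are finitely many labels. The vector counts, for each nonempty profile, the remaining constants that have it.

Suppose that $(D,\vec a)$ and $(D',\vec a')$ have the same label, and that the first vector is componentwise at most the second. Then some permutation $\sigma$ fixing $K$ sends $\vec a$ to $\vec a'$ and the requests of $D$ to requests of $D'$. Hence $\sigma(D)\preceq D'$, and the sound query $\hat p_{D,\vec a}$ returns $\vec a'$ on $D'$. By Dickson's lemma, each label has finitely many minimal vectors. The union of the corresponding queries is maximally sound. ∎

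## 6 Maximally Sound Abstractions in UCQ

The situation changes if the abstraction contains no inequalities. The source query may still contain them.

**Theorem 11 (Abstractions without inequalities).** Consider UCQ$^{\neq,\mathbf C}$ source queries and GLAV mappings.

1. For fus ontologies, it is decidable whether a given UCQ is a maximally sound abstraction. Hence there is an algorithm that halts exactly when a maximally sound UCQ exists, and then outputs one.
2. For linear ontologies, this verification problem is 2NExpTime-complete, and the existence problem is $\Sigma^0_1$-complete.

The same holds for UCQs with $\mathbf C$-atoms. The lower bounds hold for Boolean CQs, no ontology, and constant-free GAV mappings over unary and binary predicates with no repeated variable in a head.

We prove the upper bounds here. The lower bounds are in Appendix A.2. The idea is that, if all counterexamples to the candidate have plans, then Ramsey theory lets us choose these plans by a finite local rule.

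**Reduction to a fixed theory.** Let $Q_O$ be the candidate and let $W=\Sigma^-(Q_O)$, which has no inequalities. Soundness means $W\sqsubseteq Q$. We test it by evaluating $Q$ on all instantiations of the disjuncts of $W$, up to renaming.

It remains to test $Q^\downarrow\sqsubseteq W$. By genericity, only finitely many answer tuples $\vec a$ need to be considered. Fix one, and let $K$ be the set of constants in $\Sigma$, $Q$, $Q_O$ and $\vec a$.

Let $\ell\geq 1$ bound the number of atoms in the disjuncts of $W$ and in the bodies of $\mathcal M$. A *pattern* is a CQ on $S$ with at most $\ell$ atoms, with constants in $K$, and with a tuple of distinct variables as its answer tuple. There are finitely many patterns up to renaming. The *theory* of a database is the set of Boolean patterns that it satisfies.

The theory of $D$ determines whether $\vec a\in W(D)$. It also determines whether all constants of $\vec a$ occur in $\mathcal M(D)$. Call it *critical* if they all occur and $\vec a\notin W(D)$. By (P), we must check the following for each critical theory $\tau$:

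$(*)$ For every database with theory $\tau$, its requests have a plan that avoids $\vec a$.

**A Ramsey class.** Fix $\tau$. Consider the signature with a symbol $<$ and a relation symbol $R_\varphi$ for each non-Boolean pattern $\varphi$. Take a database $D$ with theory $\tau$, a finite set $X$ of constants outside $K$, and a strict linear order $<$ on $X$. Let $\langle D,X,<\rangle$ be the structure on $X$ in which $R_\varphi$ consists of the answers to $\varphi$ on $D$ that lie in $X$.

Let $\mathcal K$ be the class of these structures, up to isomorphism. We always take the elements of a structure to be constants outside $K$. The class $\mathcal K$ is closed under substructures.

For a finite structure $\mathfrak B$ on $X$, let $\mathrm{can}(\mathfrak B)$ be the following database. It has a copy of $\varphi(\vec b)$ for each fact $R_\varphi(\vec b)$ of $\mathfrak B$, and a copy of each pattern in $\tau$. Each copy uses fresh constants for its quantified variables.

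If $\mathfrak B=\langle D,X,<\rangle$, then some map fixing $X\cup K$ sends the atoms of $\mathrm{can}(\mathfrak B)$ into $D$. So a linearly ordered $\mathfrak B$ belongs to $\mathcal K$ iff $\mathrm{can}(\mathfrak B)$ has theory $\tau$ and $\mathfrak B=\langle\mathrm{can}(\mathfrak B),X,<\rangle$. This test is effective. Applied to the empty structure, it tells us whether a set $\tau$ of Boolean patterns is a theory, and it provides a database on which to test criticality.

A class is *Ramsey* if, for all members $\mathfrak A,\mathfrak B$ and all $r$, it has a member $\mathfrak C$ with the following property. Every $r$-colouring of the copies of $\mathfrak A$ in $\mathfrak C$ is constant on the copies of $\mathfrak A$ inside some copy of $\mathfrak B$.

**Lemma 12.** $\mathcal K$ is Ramsey, and any two of its members embed into a common member.

Appendix A.1 derives this from a theorem of Hubička and Nešetřil.

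**Certificates.** The *requests of* $\mathfrak B=\langle D,X,<\rangle$ are the requests of $D$ whose tuple lies in $X\cup K$. They depend only on $\mathfrak B$ and $\tau$, because a mapping body remains a pattern when variables are identified or replaced by constants of $K$. Call a plan for these requests *good* if it avoids $\vec a$. Then $(*)$ says that every member of $\mathcal K$ has a good plan.

The *points* of a plan are the constants in $X\cup K$ and the pairs formed by a request and a variable of its chosen disjunct. Each point has a constant as its value. The *scheme* of the plan records the chosen disjuncts and which points have equal values.

Plans with the same scheme differ by a permutation fixing $X\cup K$. So goodness depends only on the scheme. Each structure has finitely many schemes. Schemes can be pulled back along embeddings, by keeping only the requests and points of the substructure. This preserves goodness.

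Let $k\ge1$ bound the size of the frontiers in $\mathcal M$, and let $N=k\cdot\max(3,|Q|)$, where $|Q|$ counts atoms. A structure is *small* if it has at most $N$ elements. A *certificate* assigns a good scheme $\pi_{\mathfrak A}$ to each small $\mathfrak A\in\mathcal K$, up to isomorphism. We require that every embedding $\mathfrak A'\to\mathfrak A$ pulls $\pi_{\mathfrak A}$ back to $\pi_{\mathfrak A'}$.

**Lemma 13.** Every member of $\mathcal K$ has a good plan iff there is a certificate.

*Proof.* ($\Rightarrow$) Choose $\mathfrak B\in\mathcal K$ into which all small members embed. Apply the Ramsey property once for each small isomorphism type. This gives $\mathfrak C\in\mathcal K$ such that, for any colouring of its small substructures by schemes, some copy of $\mathfrak B$ has a single colour for each type.

Take a good plan for $\mathfrak C$, and colour each small substructure by the scheme of the restricted plan. Colours of isomorphic substructures can be compared unambiguously, because finite ordered structures are rigid. Let $\pi_{\mathfrak A}$ be the colour of the copies of $\mathfrak A$ in the resulting copy of $\mathfrak B$. These schemes are good. They are compatible with embeddings because they come from a single plan.

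($\Leftarrow$) Let $\mathfrak B\in\mathcal K$. The certificate gives a scheme to each small substructure, and these schemes are compatible with restriction. Each request or point mentions at most $k$ elements of $\mathfrak B$.

Choose the disjunct for a request as in any small substructure that contains it. Declare two points equal if they are equal in some small substructure that contains both. By compatibility, neither choice depends on the substructure. Any three points lie in a small substructure, so we obtain an equivalence relation. It never relates distinct constants.

Give each class its constant as value if it has one, and a fresh constant otherwise. The result is a plan for $\mathfrak B$ that has the prescribed scheme on every small substructure. A match of $Q$ with answer $\vec a$ would use the atoms of at most $|Q|$ requests. These lie in a small substructure, whose scheme is good. So there is no such match. ∎

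*Proof of Theorem 11, upper bounds.* There are finitely many tuples $\vec a$, critical theories and candidate certificates, and all of them can be listed and checked. So verification is decidable. Enumerating all UCQs and verifying each one gives the algorithm, and membership of existence in $\Sigma^0_1$.

For linear $\mathcal R$, the numbers $\ell$, $N$ and $|K|$ are polynomial, and so is the size of each disjunct in a rewriting. There are thus exponentially many tuples $\vec a$ and patterns. There are doubly exponentially many theories and small structures. Each of these, and each scheme of a small structure, has exponential size and can be checked in exponential time. We can therefore guess and check all the certificates in doubly exponential time. ∎

**Discussion on related work.** Leclère, Mugnier and Pérution-Kihli (2023) proved that UCQ-rewritability through a disjunctive mapping is undecidable, by an encoding of Datalog that we adapt in Lemma 14. That result does not by itself apply to abstractions. Their mapping need not be a maximum recovery, and abstractions are compared only on the instances that a specification can produce. Theorem 5 supplies the missing link. In the other direction, Cima et al. (2022) express the best monotone abstractions of UCQs in an epistemic disjunctive Datalog.

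Views in which one disjunct triggers choices among the others were used by Benedikt et al. (2020) to study monotonic determinacy of recursive queries. Our machine encodings, including the detection of errors by inequalities, follow the methods developed for Datalog boundedness (Gaifman et al. 1993; Vardi 1988; Hillebrand et al. 1995). The coNExpTime lower bound of Lutz, Marti and Sabellek (2018) uses $\mathcal{EL}$ ontologies, whereas Theorem 7 uses none.

Lemma 13 is an instance of the method of canonical functions (Bodirsky, Pinsker and Tsankov 2013). Its closest use is by Barsukov, Pinsker and Rydval (2025), who decide containment between *guarded* monotone SNP sentences. The query $Q^\downarrow$ is not guarded in general, since it can simulate any Boolean Datalog program over unary and binary predicates. Our argument needs a Ramsey class only for the UCQ $W$.

## 7 Conclusion

The class UCQ$^{\neq,\mathbf C}$ captures the minimally complete abstractions of exactly the bounded generic queries. For linear ontologies, the existence of a perfect abstraction of a UCQ$^{\neq,\mathbf C}$ is coNExpTime-complete. The existence of a finite maximally sound abstraction is undecidable, with or without inequalities. For fus ontologies, one without inequalities can be found whenever it exists. With inequalities this is impossible, even without ontology.

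We do not know whether the algorithm of Theorem 11 extends to ontologies that are not FO-rewritable, such as those in $\mathcal{EL}$.

## References

- Arenas, M.; Pérez, J.; Riveros, C. 2009. The recovery of a schema mapping: bringing exchanged data back. *ACM TODS* 34(4).
- Babai, L.; Fortnow, L.; Lund, C. 1991. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1.
- Barsukov, A.; Pinsker, M.; Rydval, J. 2025. Containment and FO-rewritability for guarded monotone strict NP. arXiv:2310.01254. Preliminary version in *ICALP 2025*.
- Benedikt, M.; Kikot, S.; Ostropolski-Nalewaja, P.; Romero, M. 2020. On monotonic determinacy and rewritability for recursive queries and views. *PODS*.
- Bodirsky, M.; Pinsker, M.; Tsankov, T. 2013. Decidability of definability. *J. Symbolic Logic* 78(4).
- Bourhis, P.; Lutz, C. 2016. Containment in monadic disjunctive Datalog, MMSNP, and expressive description logics. *KR*. arXiv:2010.11842.
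- Cima, G.; Console, M.; Lenzerini, M.; Poggi, A. 2022. Monotone abstractions in ontology-based data management. *AAAI*.
- Cima, G.; Lenzerini, M.; Poggi, A. 2019. Semantic characterization of data services through ontologies. *IJCAI*.
- Gaifman, H.; Mairson, H.; Sagiv, Y.; Vardi, M. 1993. Undecidable optimization problems for database logic programs. *J. ACM* 40(3).
- Hillebrand, G.; Kanellakis, P.; Mairson, H.; Vardi, M. 1995. Undecidable boundedness problems for Datalog programs. *J. Logic Programming* 25(2).
- Hubička, J.; Nešetřil, J. 2019. All those Ramsey classes. *Advances in Mathematics* 356. We use the numbering of arXiv:1606.07979.
- König, M.; Leclère, M.; Mugnier, M.-L.; Thomazo, M. 2015. Sound, complete and minimal UCQ-rewriting for existential rules. *Semantic Web* 6(5).
- Leclère, M.; Mugnier, M.-L.; Pérution-Kihli, G. 2023. Query rewriting with disjunctive existential rules and mappings. *KR*.
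- Leclère, M.; Mugnier, M.-L.; Pérution-Kihli, G. 2025. Abstractions of queries in ontology-based data access. *KR*. Extended version on arXiv, 2026.
- Lutz, C.; Marti, J.; Sabellek, L. 2018. Query expressibility and verification in ontology-based data access. *KR*.
- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Soare, R. 1987. *Recursively Enumerable Sets and Degrees*. Springer.
- Vardi, M. 1988. Decidability and undecidability results for boundedness of linear recursive queries. *PODS*.

## Appendix A: Complements to Section 6

### A.1 Proof of Lemma 12

We recall the result that we use. All structures are finite and relational.

A structure is *irreducible* if any two distinct elements occur together in a fact. A *homomorphism-embedding* is a homomorphism that restricts to an embedding on each irreducible substructure. A *completion* of $\mathfrak C$ is an irreducible structure into which $\mathfrak C$ has a homomorphism-embedding. An amalgam is *strong* if it identifies no elements outside the common substructure.

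Let $\mathcal O$ be the class of all linearly ordered structures in our signature. A subclass $\mathcal K$ is *locally finite* in $\mathcal O$ if for each $\mathfrak C_0\in\mathcal O$ there is an $n$ such that a structure $\mathfrak C$ has a completion in $\mathcal K$ whenever:

1. $\mathfrak C_0$ is a completion of $\mathfrak C$;
2. every irreducible substructure of $\mathfrak C$ is in $\mathcal K$; and
3. every substructure of $\mathfrak C$ with at most $n$ elements has a completion in $\mathcal K$.

The class $\mathcal O$ is Ramsey. So is every locally finite subclass that is closed under substructures and has strong amalgamation (Hubička and Nešetřil 2019, Theorems 2.3 and 2.1). We check these hypotheses for $\mathcal K$. Expanding structures by pieces of queries is also an idea that they use.

*Strong amalgamation.* Let $\langle D_1,X_1,<_1\rangle$ and $\langle D_2,X_2,<_2\rangle$ agree on $X_0=X_1\cap X_2$, which may be empty. After renaming, the constants in $D_1$ or $X_1$ and those in $D_2$ or $X_2$ overlap only within $X_0\cup K$. Let $D=D_1\cup D_2$.

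Consider a match of a pattern $\varphi(\vec b)$ in $D$, where $\vec b$ is a possibly empty tuple over $X_1$. Let $F\subseteq D_2$ be the set of matched atoms that are not in $D_1$. Read $F$ as a pattern: keep its constants from $K$, treat those from $X_0$ as free variables, and quantify the rest.

This pattern holds in $D_2$ at its tuple from $X_0$. Hence it holds there in $D_1$, since the two structures agree on $X_0$ and the two theories are equal. The quantified constants occur neither in $D_1$ nor in $\vec b$. Substituting for them therefore gives a match of $\varphi(\vec b)$ in $D_1$.

The same argument applies to $X_2$. So $D$ has theory $\tau$ and induces the given relations on $X_1$ and on $X_2$. Any linear order $<$ extending $<_1$ and $<_2$ makes $\langle D,X_1\cup X_2,<\rangle$ a strong amalgam. The case $X_0=\emptyset$ gives the second claim of the lemma.

*Local finiteness.* Let $w$ bound the number of variables in a pattern, and take $n=(\ell+1)w$. Let $\mathfrak C$, with domain $X$, satisfy Conditions 1–3. By Condition 1, its relation $<$ is acyclic. Extend it to a linear order $<'$.

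Suppose that $\varphi(\vec b)$ holds in $\mathrm{can}(\mathfrak C)$, where $\vec b$ is empty or lies in an irreducible substructure. A match uses at most $\ell$ of the copies that make up $\mathrm{can}(\mathfrak C)$. So $\varphi(\vec b)$ holds in $\mathrm{can}(\mathfrak C')$, for a substructure $\mathfrak C'$ that contains $\vec b$ and has at most $n$ elements.

By Condition 3, there is a homomorphism-embedding $f$ from $\mathfrak C'$ to some $\langle D,Y,<\rangle\in\mathcal K$. It extends to a map that fixes $K$ and sends the atoms of $\mathrm{can}(\mathfrak C')$ into $D$. Hence $\varphi(f(\vec b))$ holds in $D$.

If $\vec b$ is empty, this gives $\varphi\in\tau$. Otherwise, the entries of $\vec b$ are linearly ordered by Condition 2, so they induce an irreducible substructure. Then $f$ is an embedding on it, and $R_\varphi(\vec b)$ holds in $\mathfrak C$.

Thus $\mathrm{can}(\mathfrak C)$ has theory $\tau$, and it adds no fact within an irreducible substructure. The order $<'$ adds none either, by Condition 2. So the identity is a homomorphism-embedding from $\mathfrak C$ to $\langle\mathrm{can}(\mathfrak C),X,<'\rangle\in\mathcal K$. ∎

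### A.2 Lower bounds of Theorem 11

A *program* $\Pi$ on a schema $\mathcal E$ is a finite set of constant-free rules over $\mathcal E$ and auxiliary predicates. All predicates are unary or binary. Each body is a nonempty conjunction of atoms. Each head is a possibly empty disjunction of auxiliary atoms whose variables occur in the body.

An $\mathcal E$-database is *inconsistent* with $\Pi$ if no set of auxiliary atoms extends it to a model of $\Pi$.

**Lemma 14.** From $\Pi$ one can compute in polynomial time a disjunctive mapping $\Gamma$ and a Boolean CQ $q$ such that $\mathrm{cert}_{\Gamma,q}(A)$ holds iff $A$ is inconsistent with $\Pi$. The mapping $\Gamma$ has no equalities, and its arities and frontiers have size one or two.

*Proof.* We guess the auxiliary relations and their complements, and use a standard gadget to combine the possible violations into one CQ. Let $\Pi$ have rules $1,\dots,n$. The schema $\mathcal H$ contains a copy $e'$ of each $e\in\mathcal E$, each auxiliary predicate $P$ and a new predicate $\bar P$, and binary predicates $\mathit{link},\mathit{sel}_1,\dots,\mathit{sel}_n$.

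Let $q_i$ consist of the following atoms, with disjoint variables for distinct $i$:

- the body of rule $i$, with each $e$ replaced by $e'$;
- $\bar P(\vec y)$ for each atom $P(\vec y)$ in its head;
- $\mathit{link}(x_i,y)$ for each variable $y$ of the rule, where $x_i$ is new.

Let $q$ be the existential closure of $\bigwedge_i(\mathit{sel}_i(z,x_i)\land q_i)$. Let $\mathit{All}(w)$ be the conjunction of all atoms on the single variable $w$, for all predicates of $\mathcal H$ except the $\mathit{sel}_i$. Put
$$G(x)=\exists w,z_1,\dots,z_n.\ \mathit{All}(w)\land\bigwedge_i\Big(\mathit{sel}_i(z_i,x)\land\bigwedge_{j\ne i}\mathit{sel}_j(z_i,w)\Big).$$
The rules of $\Gamma$ are
$$e(\vec x)\to e'(\vec x),\qquad \mathit{dom}(\vec x)\to P(\vec x)\lor\bar P(\vec x),\qquad \mathit{dom}(x,y)\to \mathit{link}(x,y)\land G(x).$$
Here $\mathit{dom}$ says that each of its arguments occurs in an $\mathcal E$-atom. A rule with $\mathit{dom}$ abbreviates one rule for each choice of predicates and positions.

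Suppose that $A$ is inconsistent and $A\cup B\models\Gamma$. The auxiliary atoms of $B$ over the constants of $A$, together with $A$, violate some rule $i$. This gives a match of $q_i$ in $B$ that sends $x_i$ to a constant $a$ of $A$. Take the witnesses for $G(a)$. Send $z$ to $z_i$, and send all variables of the other $q_j$ to $w$. This is a match of $q$.

Suppose now that $A$ extends to a model $I$ of $\Pi$, which we may restrict to the constants of $A$. Let $B$ contain the copy of $A$, the auxiliary relations of $I$ and their complements, and all $\mathit{link}$-atoms over the constants of $A$. Add a fresh copy of $G(a)$ for each such constant $a$. Then $A\cup B\models\Gamma$.

A match of $q$ in $B$ must send $z$ to some $z_i$ in a copy of some $G(a)$. Hence it sends $x_i$ to $a$. By the $\mathit{link}$-atoms, it sends all variables of $q_i$ to constants of $A$. So $I$ violates rule $i$, a contradiction. ∎

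**Verification is 2NExpTime-hard.** Bourhis and Lutz (2016, proof of Theorem 3) show that containment of a Boolean monadic disjunctive Datalog program in a constant-free Boolean UCQ $U$ is 2NExpTime-hard. Their programs are constant-free, and all predicates other than the goal are unary or binary. Replace the goal by $\bot$. The question becomes whether every database inconsistent with a program $\Pi$ satisfies $U$.

Take $\Gamma$ and $q$ from Lemma 14. For each disjunct $u$ of $U$, add to $\Gamma$ a rule $\rho_u:u(x)\to\bot$, whose frontier is one of the variables of $u$. Now $\mathrm{cert}_{\Gamma,q}(A)$ holds iff $A$ is inconsistent with $\Pi$ or $A\models U$.

The UCQ $\bigvee_u\exists x.\,v_{\rho_u}(x)$ holds on $\mathcal M_{\Gamma,q}(D)$ iff $D\models q$ and $D|_{\mathcal E}\models U$. By Theorem 5, it is maximally sound iff the containment holds. ∎

**Existence is $\Sigma^0_1$-hard.** Let $T$ be a deterministic Turing machine started on a blank one-way tape. Encode the state and the head in the cell contents, so that the initial row is $\alpha_0\,\square\,\square\cdots$. The next content of a cell is given by a function $\delta$ of three adjacent cells, or by a function $\delta_0$ of two cells at the left end. The machine halts iff a distinguished content $h$ appears.

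The program $\Pi_T$ has the following rules, for all contents $\alpha,\beta,\gamma$:
$$\begin{aligned}
&\mathit{zero}(x)\to \mathit{reach}(x),\qquad \mathit{reach}(x)\land \mathit{next}(x,y)\to \mathit{reach}(y),\\
&\mathit{zero}(x)\to \mathit{cell}_{\alpha_0}(x,x),\qquad \mathit{zero}(x)\land \mathit{reach}(y)\land \mathit{next}(y,y')\to \mathit{cell}_\square(x,y'),\\
&\mathit{next}(x,x')\land \mathit{zero}(y)\land \mathit{next}(y,y')\land \mathit{cell}_\alpha(x,y)\land \mathit{cell}_\beta(x,y')\to \mathit{cell}_{\delta_0(\alpha,\beta)}(x',y),\\
&\mathit{next}(x,x')\land \mathit{next}(y,y')\land \mathit{next}(y',y'')\land \mathit{cell}_\alpha(x,y)\land \mathit{cell}_\beta(x,y')\land \mathit{cell}_\gamma(x,y'')\\
&\qquad\to \mathit{cell}_{\delta(\alpha,\beta,\gamma)}(x',y'),\\
&\mathit{reach}(x)\land \mathit{last}(x)\to\bot,\qquad \mathit{cell}_h(x,y)\to\bot.
\end{aligned}$$
Let $P_n=\{\mathit{zero}(0)\}\cup\{\mathit{next}(i,i+1)\mid i<n\}$. By induction on $t$, the $\mathit{cell}$-atoms derived from $P_n$ are exactly those that describe cell $p$ at time $t$, for $t+p\le n$.

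If $T$ does not halt, then $P_n\cup\{\mathit{last}(n)\}$ is inconsistent, while its proper subsets are consistent. So inconsistency is not bounded.

If $T$ halts, then some $P_n$ is inconsistent. Let $A$ be any inconsistent database. There are two cases.

- Some $\mathit{next}$-walk of length $n$ in $A$ starts at a $\mathit{zero}$ element. Then $A$ contains an image of $P_n$, which is inconsistent and has at most $n+1$ atoms.
- There is no such walk. Consider a derivation tree for $\bot$. Going down a branch, we meet first $\mathit{cell}$-atoms and then $\mathit{reach}$-atoms. In each group, the first arguments follow a $\mathit{next}$-walk backwards, and this walk can be continued back to a $\mathit{zero}$ element. So each branch has at most $2n$ auxiliary atoms, and the tree uses a bounded number of atoms of $A$.

Thus inconsistency is bounded iff $T$ halts. Take $\Gamma$ and $q$ from Lemma 14, and the mapping $\mathcal M_{\Gamma,q}$. If $T$ halts, Theorem 5 gives a maximally sound UCQ. If it does not, Theorem 5 and Lemma 3 show that there is no maximally sound abstraction even in UCQ$^{\neq,\mathbf C}$. ∎

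In both reductions $\Gamma$ has no equalities, so no variable is repeated in a head of $\mathcal M_{\Gamma,q}$.
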